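# Optimal Learnability of Sample-Compressible Distributions under Noisy and Adversarial Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

A family of densities with a sample compression scheme can be learned from clean data. Boushehrian and Najafi (2025) extended this implication to data with additive noise, assuming a locally Lipschitz decoder and a low-frequency property of the family. They gave no matching lower bounds.

We strengthen both stages of their theorem and show that the new bounds are optimal. First, we learn the noisy distribution in total variation with an arbitrary decoder, under any known noise law, and with arbitrary replacement of some samples. The cost of the noise is governed by one parameter, the *entropy gain*. The bound is tight up to a universal constant for every noise density. Second, we show that the $\ell_2$ guarantee follows from the low-frequency property alone. Compression is not needed, and the optimal risk is determined up to a universal constant. As an application, mixtures of $k$ uniform distributions on boxes in $\mathbb R^d$ can be learned in total variation from $\widetilde O((d^2/\epsilon)^{4k-2})$ noisy samples. The exponent of $\epsilon$ is optimal.

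## 1 Introduction

How many samples are needed to estimate a density from a known family $\mathcal F$? Sample compression, developed for distributions by Ashtiani et al. [2], gives a general upper bound. Suppose that among $m$ samples there are usually $\tau$ points which, with $t$ extra bits, let a fixed decoder approximate the target. Then $\widetilde O(m+(\tau+t)/\epsilon^2)$ samples suffice for total variation (TV) error $\epsilon$. This argument needs sample points from the target itself, and under additive noise the learner sees none.

**Learning from corrupted samples.** Classical deconvolution theory treats smoothness classes [5]. Yatracos [21] converts $L^1$ estimates of the noisy density into $L^2$ estimates of the clean one, and Marteau and Sart [15] treat univariate shape constraints under singular noise. Saberi et al. [18] combined compression with Fourier analysis to learn simplices in Gaussian noise. For contamination, Ben-David et al. [3] showed that learnability survives oblivious addition of mass but not removal. Lechner et al. [14] showed that it can fail against adaptive addition.

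The closest work is that of Boushehrian and Najafi [4], which is, to our knowledge, the only general result for compressible families under additive noise $G$. Their main theorem [4, Theorem 2.13] has two stages. The first quantizes the noise on the $\tau$ retained points. If the decoder is locally $r$-Lipschitz, this learns $f^**G$ in TV from the clean sample size plus
$$
O\left(\frac{d\tau}{\epsilon^2}\,\log\frac{ra\sqrt{d\tau}}{\epsilon}\,\log\Big(m\log\frac1\delta\Big)\right)\tag{1}
$$
samples, where $a$ is a high quantile of the noise. The second stage uses a low-frequency assumption to deduce an $\ell_2$ bound for $f^*$. They ask whether their conditions can be relaxed, or replaced by necessary and sufficient ones.

### 1.1 Summary of Results

**Additive Noise Model.** Theorem 2.4 removes the Lipschitz assumption. Even if $s$ noisy samples are replaced adversarially, $f^**G$ can be learned from
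$$
O\left(m\Big(s+\log\frac1\delta\Big)+\frac s\epsilon+\frac{t+\tau(\kappa+\log 2m)+\log(1/\delta)}{\epsilon^2}\right)
$$
samples. The entropy gain $\kappa$ is a quantile of $\log[f(X)/(f*G)(X+Z)]$ and involves no regularity of the decoder. For Lipschitz decoders the same method gives (1) without its last logarithmic factor. Theorem 2.5 shows that every term is necessary. For families of finite gain, Corollary 2.6 gives a necessary and sufficient condition for learning $f^*$ itself.

Theorem 2.7 proves the $\ell_2$ conclusion of [4], after a necessary correction to its scaling, from $O(\epsilon^{-2}\log(1/\delta))$ samples. It assumes neither compressibility nor a Lipschitz decoder, and its constant is optimal up to a universal factor.

**Adversarial Perturbations.** Without noise, the cost of $s$ corruptions is linear in $s$, and the corruptions may have any size. The bound in [4, Theorem 3.2] is quadratic in $s$ and needs both a bounded budget and a Lipschitz decoder.

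**Theoretical Example.** For mixtures of $k$ uniform distributions we find the optimal exponent of $\epsilon$, with polynomial dependence on $d$ for fixed $k$.

Sections 2, 3 and 4 present these results in order. Full proofs are in the appendices.

### 1.2 Preliminaries: Sample Compression

**Definition 1.1** ([2]). A *message* from a set $S$ is a pair $(\mathbf L,\mathbf B)$, where $\mathbf L$ is a sequence of at most $\tau$ points of $S$ and $\mathbf B$ is a string of at most $t$ bits. The family $\mathcal F$ has *$(\tau,t,m)$-compression at accuracy $\epsilon$* if there is a measurable decoder $\mathcal J$, with values in $\mathcal F$, such that the following holds for every $f\in\mathcal F$. With probability at least $2/3$, some message from $m$ i.i.d. samples of $f$ satisfies $\mathsf{TV}(\mathcal J(\mathbf L,\mathbf B),f)\le\epsilon$.

The definition in [4] implies this one after multiplying $m$ by a constant. Every learnable family is compressible with $\tau=m$ and $t=0$, so our results also apply to black-box learners.

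Following [4], call $\mathcal J$ *locally $r$-Lipschitz* if
$$\mathsf{TV}(\mathcal J(\mathbf L,\mathbf B),\mathcal J(\mathbf L',\mathbf B))\le \tfrac r2\|\mathbf L-\mathbf L'\|_2$$
whenever $\mathcal J(\mathbf L,\mathbf B)$ is within $1/2$ of the target.

### 1.3 Notations

We write $\mathsf{TV}(f,g)=\frac12\|f-g\|_1$ and $\mathsf Fh(\omega)=\int e^{-i\omega\cdot x}h(x)\,dx$, and use the same notation for measures. Logarithms are natural unless a base is shown. The constants $c,C>0$ may change from line to line, and are universal outside Section 4 and Appendix C. We use the standard testing inequalities of [19, Chapter 2].

### 1.4 Formal Problem Definition

The learner knows a family $\mathcal F$ of densities on $\mathbb R^d$ and a probability measure $G$ on $\mathbb R^d$. For an unknown $f^*\in\mathcal F$, draw $X_i\sim f^*$ and $Z_i\sim G$ independently, and put $Y_i=X_i+Z_i$ for $i\le n$. An adversary who knows $f^*$ and all these variables replaces at most $s$ of the $Y_i$ by arbitrary points. The learner receives the result and knows $s$.

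The case $s=0$ contains the noise model of [4]. The case $G=\delta_0$ contains its adversarial model.

## 2 Additive Noise Model

We first define the entropy gain and use it to learn $f^**G$. We then turn to the recovery of $f^*$. Proofs are in Appendix A.

### 2.1 Entropy Gain

**Definition 2.1.** For independent $X\sim f$ and $Z\sim G$, let
$$R_f=\frac{f(X)}{(f*G)(X+Z)}.$$
The *entropy gain* $\kappa_{\mathcal F}(\beta)$ is the least $\kappa\in[0,\infty]$ such that $\mathbb P(R_f>e^\kappa)\le\beta$ for all $f\in\mathcal F$.

The name comes from the identity $\mathbb E\log R_f=h(f*G)-h(f)$, valid when both differential entropies are finite.

**Claim 2.2** (Bounds on the Gain).

1. Suppose every $f\in\mathcal F$ has $\|f\|_2^2\le A$, and $f*G$ gives mass at least $1-\beta$ to some set of volume $v$, which may depend on $f$. Then $\kappa_{\mathcal F}(3\beta)\le\max\{0,\log(Av/\beta^2)\}$.
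2. Suppose $\mathbb P(\|Z\|_\infty>a)\le\beta$. Suppose every $f\in\mathcal F$ is the convolution of a probability measure with the uniform density on an axis-parallel box with sides at least $T$. Then $\kappa_{\mathcal F}(2\beta)\le d\log(1+2a/T)+\log(1/\beta)$.
3. For mixtures of $k$ members of $\mathcal F$, we have $\kappa_{k\text{-Mix}(\mathcal F)}(2\beta)\le\kappa_{\mathcal F}(\beta)+\log(k/\beta)$.

In particular, a family that is bounded in $L^2$ and has bounded covariances has finite gain under every noise law.

### 2.2 TV-Learnability of $\mathcal F*G$

An approximation to $X_i$ is useless to a discontinuous decoder. The decoder, however, accepts any sample with the right law. We therefore subtract fresh noise from each observation several times. One of the results can be coupled to equal a clean sample with high probability.

**Proposition 2.3** (Denoising by Resampling). Let $p$ be a density with $\mathbb P(R_p>e^\kappa)\le\beta$, where $\kappa\ge0$ and $0<\beta<1$. Put $M=\lceil e^\kappa\log(1/\beta)\rceil$. Let $Y\sim p*G$ and $Z'_1,\dots,Z'_M\sim G$ be independent. There is a random index $I$ such that the law of $Y-Z'_I$ is within $2\beta$ of $p$ in TV.

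The index depends on the unknown $p$, but it costs only $\log_2M$ bits, and only for the $\tau$ retained points. Communicating a sample through its index in a rejection sampler is an idea from channel simulation; see Harsha et al. [10]. We apply it to the posterior law of the noise. Afzali et al. [1] use related couplings in private learning.

**Theorem 2.4** (Main Result). Let $\epsilon,\delta\in(0,1/2]$, and let $\mathcal F$ have $(\tau,t,m)$-compression at accuracy $\epsilon$. Put
$$
N=m\Big(s+\log\frac1\delta\Big)+\frac s\epsilon+\frac{t+\tau(\kappa+\log 2m)+\log(1/\delta)}{\epsilon^2}.\tag{2}
$$

1. If $\kappa\ge\kappa_{\mathcal F}(1/(12m))$ and $n\ge CN$, there is a learner whose output $\widehat f\in\mathcal F$ satisfies, against every adversary,
$$\mathbb P\big(\mathsf{TV}(\widehat f*G,f^**G)\le21\epsilon\big)\ge1-\delta.\tag{3}$$
2. Suppose instead that the decoder is locally $r$-Lipschitz, with $r,\tau>0$, and that $\mathbb P(\|Z\|_\infty>a)\le1/(24m)$. Then, whatever the gain of $\mathcal F$, the same holds with error $42\epsilon$ and $\kappa=d\log(1+ra\sqrt{d\tau}/\epsilon)$.

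The learner can be made deterministic at the cost of a constant factor in the error.

*Sketch of proof.* Each of $O(s+\log(1/\delta))$ blocks of data produces a list of candidates through Proposition 2.3. A shared test sample selects one candidate from each list, and a majority rule selects among the winners. We keep the lists separate because a corrupted block can produce candidates that are fitted to the test sample. ∎

The dimension enters (2) only through the stated parameters. When $\kappa=O(\log 2m)$, the bound has the same order as the compression bound without noise.

**Theorem 2.5** (Optimality). Let $G$ be any noise distribution with a density on $\mathbb R^d$. Let $\tau\ge1$, $t,s\ge0$ and $m\ge12\tau$ be integers. Let $\kappa\ge3$, $\epsilon\le1/2000$ and $\delta\le1/100$. There is a family $\mathcal F$ with $(\tau,t,m)$-compression at accuracy $0$ and $\kappa_{\mathcal F}(1/(12m))\le\kappa$ for which (3) requires $n\ge cN$. This holds even for randomized learners whose output need not lie in $\mathcal F$.

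*Sketch of proof.* We write the name of the target in a fine pattern of strips. A clean message reveals the name, which has order $t+\tau(\kappa+\log m)$ bits. The noise erases the pattern, and each bit must then be learned at cost $\epsilon^{-2}$. A second family accounts for the first term of (2). ∎

### 2.3 A Necessary and Sufficient Condition for Recovering $f^*$

Let $\Delta$ be either the TV distance or, when $\mathcal F\subset L^2$, the $\ell_2$ distance. In the spirit of Donoho and Liu [9], define
$$\eta(\epsilon)=\inf\{\mathsf{TV}(f*G,g*G):f,g\in\mathcal F,\ \Delta(f,g)>\epsilon\}.$$

**Corollary 2.6.** Let $s=0$. Suppose $\mathcal F$ is compressible at every positive accuracy and $\kappa_{\mathcal F}(\beta)<\infty$ for all $\beta>0$. Then $\mathcal F$ is PAC-learnable in $\Delta$ from noisy samples if and only if $\eta(\epsilon)>0$ for every $\epsilon>0$. In that case, Theorem 2.4(1) at any accuracy below $\eta(\epsilon)/21$ gives $\Delta(\widehat f,f^*)\le\epsilon$.

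This answers the characterization question of [4] for families of finite gain.

### 2.4 $\ell_2$-Learnability of $\mathcal F$

A family $\mathcal F\subset L^2$ has the *low-frequency property* of [4], with parameters $\alpha>0$ and $\xi\in[0,1)$, if
$$
(1-\xi)\|p-q\|_2^2\le\frac1{(2\pi)^d}\int_{\|\omega\|_2\le\alpha}|\mathsf Fp-\mathsf Fq|^2\,d\omega\qquad\text{for all }p,q\in\mathcal F.\tag{4}
$$
Assume $B_G(\alpha)=\inf_{\|\omega\|_2\le\alpha}|\mathsf FG(\omega)|$ is positive, and set
$$V_G(\alpha)=\frac1{(2\pi)^d}\int_{\|\omega\|_2\le\alpha}\frac{d\omega}{|\mathsf FG(\omega)|^2}.$$

The error stated in [4, Theorem 2.13] is $24\epsilon/\sqrt{B_G(\alpha)(1-\xi)}$. This needs a correction. Dilating both $\mathcal F$ and $G$ by $\lambda$, and replacing $\alpha$ by $\alpha/\lambda$, changes neither that expression nor the sample size. Yet it multiplies all $\ell_2$ errors by $\lambda^{-d/2}$. The step responsible is the inequality $\|h\|_2\le\|h\|_1$. Using $|\mathsf Fh|\le\|h\|_1$ instead gives the error
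$$24\epsilon\sqrt{V_G(\alpha)/(1-\xi)}.\tag{5}$$

**Theorem 2.7** (Main Result in $\ell_2$).

1. Let $\mathcal F$ be any family satisfying (4). There is a deterministic learner with output $\widehat f\in\mathcal F$ such that, with probability at least $1-\delta$,
$$
\|\widehat f-f^*\|_2\le\sqrt{\frac{V_G(\alpha)}{1-\xi}}\left(\frac{3+\sqrt{8\log(1/\delta)}}{\sqrt n}+\frac{4s}n\right).
$$
If $s=0$, then also $\mathbb E\|\widehat f-f^*\|_2^2\le9V_G(\alpha)/((1-\xi)n)$.
2. Suppose $G$ has a density, and fix $\alpha$ and $\xi$. For all sufficiently large $n$, there is a finite family satisfying (4) on which every learner has, already for $s=0$,
$$\max_{f^*}\mathbb E\|\widehat f-f^*\|_2^2\ge\frac{V_G(\alpha)}{2048\,(1-\xi)\,n}.$$

Thus (5) holds with $O(\epsilon^{-2}\log(1/\delta))$ samples, independently of $\tau,t,m$ and $r$. If $\xi$ depends on $\|p-q\|_2$, as [4] also allows, the first inequality holds with $\xi$ evaluated at the error.

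The tools for part 1 are standard: Fourier deconvolution [5] and minimum distance estimation in a Hilbert space, as in [7]. Part 2 is an analogue, for arbitrary noise densities and arbitrary $\xi$, of the lower bound of Ibragimov and Khasminskii [12] for band-limited densities.

## 3 Adversarial Perturbations

When $G=\delta_0$ we have $R_f=1$, so the gain vanishes for every family.

**Theorem 3.1.** Let $G=\delta_0$ and $\epsilon,\delta\in(0,1/2]$, and let $\mathcal F$ have $(\tau,t,m)$-compression at accuracy $\epsilon$. Then
$$
O\left(m\Big(s+\log\frac1\delta\Big)+\frac s\epsilon+\frac{t+\tau\log 2m+\log(1/\delta)}{\epsilon^2}\right)
$$
samples suffice for $\mathsf{TV}(\widehat f,f^*)\le21\epsilon$ with probability $1-\delta$. For $\tau,t,m,s,\epsilon,\delta$ as in Theorem 2.5, this is optimal up to a universal constant.

For comparison, [4, Theorem 3.2] uses $\widetilde O(m+s(t+\tau)/\epsilon^2+ds^2/\epsilon^2)$ samples. Our cost per corruption is $O(m+1/\epsilon)$. Up to logarithms, our bound is at least as good whenever $m=\widetilde O((t+\tau)/\epsilon^2)$, which covers all the examples in [4]. For larger $m$ their bound can be smaller, under their additional assumptions.

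## 4 A Theoretical Example: Learning $k$-UMMs from Noisy Samples

Let $\mathcal U_k$ be the family of mixtures of $k$ uniform distributions on axis-parallel boxes in $\mathbb R^d$ with all sides at least $T$. There is no restriction on the weights, locations or overlaps.

**Theorem 4.1.** Let $s=0$, and let $G$ be any centered noise law with coordinate variances at most $\sigma^2$. The following hold with constants depending only on $k$ and $\sigma/T$.

1. For all $f,g\in\mathcal U_k$,
$$\mathsf{TV}(f*G,g*G)\ge c\,d^{-(4k-3)}\,\mathsf{TV}(f,g)^{2k-1}.$$
2. The family $\mathcal U_k$ can be learned to TV error $\epsilon$ from $\widetilde O\big((d^2/\epsilon)^{4k-2}\big)\log(1/\delta)$ noisy samples.
3. If $G=\mathcal N(0,\sigma^2I_d)$ with $\sigma>0$, and $\epsilon\le c$, then success probability $2/3$ requires $c\,\epsilon^{-(4k-2)}$ samples.

The exponent $4k-2$ is the one found by Heinrich and Kahn [11] for estimating finite mixing measures.

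Proposition 4.2 of [4] states a squared $\ell_2$ error of $\widetilde O(n^{-1/2})$ for this family, with a constant exponential in $d$. That rate cannot hold for $k\ge2$, since the pair used in part 3 forces squared $\ell_2$ error of order $n^{-1/(4k-2)}$. The argument in [4] treats the Fourier transforms of disjoint pulses as orthogonal over a restricted range of frequencies, which they need not be.

## 5 Conclusions

Compression transfers to noisy data without any continuity of the decoder. Each retained point costs $O(\kappa+\log 2m)$ bits, and the resulting sample complexity is optimal in the worst case over families with the given parameters. Under the low-frequency property, the worst-case squared $\ell_2$ risk has order $V_G(\alpha)/((1-\xi)n)$ for large $n$.

### 5.1 Open Problems

- Corollary 2.6 does not cover families of infinite gain. Which of them are learnable from noisy samples?
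- What is the optimal power of $d$ in Theorem 4.1?
- Our learners are not computationally efficient. When can the same bounds be reached in polynomial time?

## A Proofs of Section 2: Additive Noise Model

### A.1 Proof of Claim 2.2

Let $Y=X+Z$. For any density $q$, we have $\mathbb E[q(Y)/(f*G)(Y)]\le1$. By Markov's inequality, for any $\Lambda>0$,
$$\mathbb P(R_f>\Lambda/\beta)\le\mathbb P\big(f(X)>\Lambda q(Y)\big)+\beta.\tag{6}$$

For part 1, let $q$ be uniform on the given set. Since $\mathbb Ef(X)\le A$, we have $f(X)\le A/\beta$ and $q(Y)=1/v$ outside an event of probability at most $2\beta$. Apply (6) with $\Lambda=Av/\beta$.

For part 2, write $f=\mu*U_Q$, where $U_Q$ is uniform on the box $Q$. Let $Q'=Q+[-a,a]^d$ and $q=\mu*U_{Q'}$. If $\|z\|_\infty\le a$, then
$$q(x+z)=\frac{\mu(x+z-Q')}{|Q'|}\ge\frac{\mu(x-Q)}{|Q'|}\ge(1+2a/T)^{-d}f(x).$$
Apply (6) with $\Lambda=(1+2a/T)^d$.

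For part 3, let $f=\sum_iw_if_i$, and let $I$ be the component that generated $X$. Then
$$R_f\le\frac{f(X)}{w_If_I(X)}\cdot\frac{f_I(X)}{(f_I*G)(Y)}.$$
The first factor has mean at most $k$, so it exceeds $k/\beta$ with probability at most $\beta$. The second exceeds $e^{\kappa_{\mathcal F}(\beta)}$ with probability at most $\beta$. ∎

### A.2 Proof of Proposition 2.3

Write $Y=X+Z$ with $X\sim p$, and let $A=e^\kappa$. Given $Y=y$, the law of $Z$ has density $\rho(z)=p(y-z)/(p*G)(y)$ with respect to $G$. Note that $\rho(Z)=R_p$.

Accept each $Z'_j$ independently with probability $\min\{\rho(Z'_j),A\}/A$. Let $I$ be the first accepted index, or $1$ if there is none. Given $Y=y$, each trial accepts with probability at most $1/A$. Hence the conditional law of $Z'_I$ dominates the measure with $G$-density
$$
\frac{\min\{\rho,A\}}A\sum_{j=0}^{M-1}\Big(1-\frac1A\Big)^j\ \ge\ (1-e^{-M/A})\min\{\rho,A\}\ \ge\ (1-\beta)\,\rho\,\mathbf 1\{\rho\le A\}.
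$$
The conditional law of $Z$ also dominates the last measure. The two laws are therefore within $\beta+\mathbb P(R_p>A\mid Y=y)$ in TV. Averaging over $y$ shows that $(Y,Z'_I)$ and $(Y,Z)$ have laws within $2\beta$. Finally, $Y-Z\sim p$. ∎

### A.3 Proof of Theorem 2.4

**The learner.** Set $\beta=1/(12m)$, $M=\lceil e^\kappa\log(12m)\rceil$ and $B=8s+\lceil128\log(2/\delta)\rceil$. Form $B$ blocks of $4m$ observations. The remaining $n'$ observations are the test sample, with empirical measure $\mu$. For each block $b$, do the following.

1. Subtract $M$ fresh independent draws of $G$ from each observation, obtaining $4mM$ points.
2. Decode every message from these points and convolve each result with $G$. This gives a list of at most $H=(4mM+1)^\tau2^{t+1}$ densities.
3. Let $\mathcal A_b$ consist of the sets $\{g>g'\}$ for $g,g'$ in this list. Choose $g_b$ in the list to minimize $\max_{A\in\mathcal A_b}|g_b(A)-\mu(A)|$. This is the minimum distance estimate of [8].

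Choose any $g_b$ that is within $14\epsilon$ of more than half of $g_1,\dots,g_B$, or $g_1$ if there is none. Output the member of $\mathcal F$ from which it came.

We have $\log H=O(1+t+\tau(\kappa+\log2m))$. For $C$ large enough, $n\ge CN$ therefore ensures
$$n'\ge s/\epsilon,\qquad 2H^2e^{-2n'\epsilon^2}\le\delta/16.$$

**Analysis.** Let $g^*=f^**G$. The *ideal list* of a block is the list obtained from its observations before the adversary acts, with the same fresh noise. The ideal lists are independent of one another and of the uncorrupted test sample. We discard three kinds of blocks.

First, discard the blocks changed by the adversary. There are at most $s\le B/8$ of these.

Second, discard the blocks whose ideal list has no member within $\epsilon$ of $g^*$. Split a block into four groups of $m$ observations. In each group, Proposition 2.3 selects $m$ points whose joint law is within $2\beta m=1/6$ of $(f^*)^{\otimes m}$. With probability at least $2/3-1/6=1/2$, a message from them decodes to within $\epsilon$ of $f^*$. Convolution does not increase TV, so a block is discarded with probability at most $1/16$. By Hoeffding's inequality, more than $B/8$ are discarded with probability at most $e^{-B/128}\le\delta/2$.

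Third, discard a block if, on one of the sets defined by its ideal list, the uncorrupted test sample has frequency more than $\epsilon$ away from its $g^*$-probability. For each block this has probability at most $2H^2e^{-2n'\epsilon^2}\le\delta/16$. By Markov's inequality, more than $B/8$ are discarded with probability at most $\delta/2$.

Thus, with probability at least $1-\delta$, at least $5B/8$ blocks remain. In a remaining block, the actual list is the ideal list, and
$$|\mu(A)-g^*(A)|\le\epsilon+s/n'\le2\epsilon\qquad(A\in\mathcal A_b).$$
Let $g$ be a member of this list within $\epsilon$ of $g^*$. Since $\{g_b>g\}\in\mathcal A_b$,
$$\mathsf{TV}(g_b,g)\le2\max_{A\in\mathcal A_b}|g(A)-\mu(A)|\le6\epsilon.$$
So a strict majority of the $g_b$ are within $7\epsilon$ of $g^*$. Each of them is eligible in the last step. Every eligible density is within $14\epsilon$ of one of them. This proves (3).

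**Lipschitz decoders.** Let $h=\epsilon/(r\sqrt{d\tau})$, let $U$ be uniform on $[-h,h]^d$, and put $p=f^**U$. A sample of $p$ is a sample of $f^*$ moved by at most $h$ in each coordinate. Such a move changes the decoding of a successful message by at most $rh\sqrt{d\tau}/2\le\epsilon$. Hence, with probability at least $2/3$, some message from $m$ samples of $p$ decodes to within $2\epsilon$ of $f^*$.

The learner adds an independent draw of $U$ to each observation in the blocks, which turns samples of $f^**G$ into samples of $p*G$. It leaves the test sample unchanged. By Claim 2.2(2), the gain of these densities $p$ at level $1/(12m)$ is at most $d\log(1+a/h)+\log(24m)$. The term $\log(24m)$ is absorbed in (2). The preceding proof now applies with $2\epsilon$ in place of $\epsilon$.

**Removing the randomness.** Run the learner of part 1 with confidence parameter $\delta/2$. By Markov's inequality, with probability at least $1-\delta$ the received data are such that it succeeds with conditional probability greater than $1/2$.

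Fix a countable TV-dense subset of $\mathcal F$. Output its first member $f$ for which $\mathsf{TV}(f*G,\widehat f*G)\le22\epsilon$ has conditional probability greater than $1/2$. On the event above such a member exists. Two events of probability greater than $1/2$ intersect, so its error is at most $43\epsilon$. Part 2 is handled in the same way. ∎

### A.4 Proof of Theorem 2.5

We may assume $n\le N$. We construct two families. Each term of (2) is, up to a constant, a lower bound for one of them. One of the two therefore requires $cN$ samples.

**Large cubes.** Let $u_1,u_2,\dots$ be uniform densities on disjoint cubes of side $L$. For $L$ large enough,
$$
\mathsf{TV}(u_i*G,u_i)\le\frac\epsilon4,\qquad \mathbb P(R_{u_i}>2)\le\frac{e^{-\kappa}}{12m}.\tag{7}
$$
The first inequality follows by dominated convergence. For the second, choose $a$ with $G([-a,a]^d)\ge1/2$. Then $u_i*G\ge L^{-d}/2$ at all points of the cube at distance at least $a$ from its boundary, and $X+Z$ is such a point with probability tending to $1$.

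Both inequalities pass to every mixture $g$ of the $u_i$, the second because the cubes are disjoint. Moreover,
$$g/2\le f\le e^\kappa g/4\quad\Longrightarrow\quad\mathbb P(R_f>e^\kappa)\le\frac1{12m}.\tag{8}$$
Indeed, $R_f>e^\kappa$ implies $g(X)>2(g*G)(X+Z)$. This event is at most $e^\kappa/4$ times as likely under $X\sim f$ as under $X\sim g$.

**A hypercube.** Let $\gamma=1000\epsilon\le1/2$. For $\theta\in\{\pm1\}^D$, put
$$g_\theta=\frac1{2D}\sum_{i=1}^D\big[(1+\gamma\theta_i)u_{2i-1}+(1-\gamma\theta_i)u_{2i}\big].$$
With $d_H$ the Hamming distance,
$$\mathsf{TV}(g_\theta,g_{\theta'})=\frac{\gamma\,d_H(\theta,\theta')}D,\qquad\mathsf{KL}(g_\theta\|g_{\theta'})\le\chi^2(g_\theta\|g_{\theta'})\le\frac{8\gamma^2d_H(\theta,\theta')}D.$$
Let $\theta$ be uniform and $n\le D/(16\gamma^2)$. By data processing and Pinsker's inequality, any estimator based on $n$ samples of $g_\theta*G$ gets each bit wrong with probability at least $1/4$. Thus $\mathbb E\,d_H(\widehat\theta,\theta)\ge D/4$, and
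$$\mathbb P\big(d_H(\widehat\theta,\theta)\ge D/8\big)\ge1/8.\tag{9}$$

**The first family.** Put $\rho=6\tau/m\le1/2$. Let $q$ be the largest power of two not exceeding $e^\kappa/(8\rho)$, and set
$$D=t+\tau\log_2q+\lfloor\log_2\tau!\rfloor.$$
We have $\log q\ge0.3\kappa+\log(m/(12\tau))$ and $\tau!\ge\tau^{\tau/2}$. Hence $D\ge c(t+\tau(\kappa+\log2m))$. Encode $\theta$ injectively as a triple $(\mathbf B,\mathbf a,\pi)$, where $\mathbf B\in\{0,1\}^t$, $\mathbf a\in\mathbb F_q^\tau$, and $\pi$ is a permutation of $\tau$ objects.

Cut each cube along the first coordinate into slabs of width $\lambda$, where $L/\lambda$ is an integer. Cut each slab into $q^{\tau+1}$ equal strips, labelled by the pairs $(\mathbf v,z)\in\mathbb F_q^\tau\times\mathbb F_q$. Let $E_{\mathbf a}$ be the union of the strips with $z=\langle\mathbf v,\mathbf a\rangle$. It occupies a fraction $1/q$ of every slab. The family consists of the densities
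$$f_\theta=(1-\rho)g_\theta+\rho q\,\mathbf 1_{E_{\mathbf a}}\,g_\theta.$$
Since $1+\rho q\le e^\kappa/4$, the required bound on the gain follows from (8).

To compress, note that a sample falls in $E_{\mathbf a}$ with probability at least $\rho$, and its label $\mathbf v$ is then uniform. A uniform vector avoids a given proper subspace with probability at least $1/2$. The expected number of samples needed to obtain $\tau$ points of $E_{\mathbf a}$ with linearly independent $\mathbf v$ is therefore at most $2\tau/\rho=m/3$. So $m$ samples suffice with probability at least $2/3$.

The message consists of $\mathbf B$ and these points, arranged in the order $\pi$ relative to lexicographic order. The decoder reads $\mathbf B$ and $\pi$, and solves a linear system for $\mathbf a$. It recovers $f_\theta$ exactly.

The densities $f_\theta$ and $g_\theta$ can be coupled so that the two points differ only in the first coordinate, and by at most $\lambda$. Consequently,
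$$\mathsf{TV}(f_\theta*G,g_\theta*G)\le\sup_{\|h\|_2\le\lambda}\mathsf{TV}\big(G,G(\cdot-h)\big).$$
The right side tends to $0$ with $\lambda$, because $G$ has a density. Choose $\lambda$ to make it at most $\min\{\epsilon/4,\delta/N\}$.

Now run a learner satisfying (3) on samples of $g_\theta*G$, possibly after $s$ replacements chosen from those samples. With probability at least $1-2\delta$, the density $\widehat f*G$ is within $21.5\epsilon$ of $g_\theta$, by (7). The nearest $g_{\widehat\theta}$ then has $d_H(\widehat\theta,\theta)\le43D/1000<D/8$. This has three consequences.

- Since $2\delta<1/8$, inequality (9) gives $n>D/(16\gamma^2)$.
- The learner distinguishes $\theta=\mathbf 1$ from $\theta=-\mathbf 1$ with each error at most $2\delta$. The Bretagnolle–Huber inequality gives $4\delta\ge\frac12e^{-8n\gamma^2}$, so $n\ge c\log(1/\delta)/\epsilon^2$.
- Samples of $g_{\mathbf 1}*G$ and $g_{-\mathbf 1}*G$ can be coupled to differ in at most $n\gamma$ positions on average. If $n\gamma\le s/2$, the adversary can turn the first sample into the second with probability at least $1/2$. The learner then errs with probability at least $1/2-2\delta>2\delta$. Hence $n>s/(2\gamma)$.

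**The second family.** We adapt the rare-indicator construction of [3]. Take $D\ge16\gamma^2N$ and $\rho=2/m\le1/6$. Give each $\theta$ its own additional cube, with uniform density $u_\theta$, and let
$$f_\theta=(1-\rho)g_\theta+\rho u_\theta.$$
The gain is bounded by (8). One point from the additional cube identifies $\theta$, and $m$ samples contain such a point with probability at least $1-e^{-2}>2/3$.

We have $\mathsf{TV}(f_\theta,f_{\theta'})\ge\frac56\gamma\,d_H(\theta,\theta')/D$. So whenever the learner succeeds, the $f_{\widehat\theta}$ nearest to $\widehat f*G$ again has $d_H(\widehat\theta,\theta)<D/8$.

Let $W\sim\mathrm{Bin}(n,\rho)$ count the samples drawn from $u_\theta$. If $W\le s$, the adversary replaces these observations by fresh draws of $g_\theta*G$. Conditionally on $W\le s$, the data are then i.i.d. from $g_\theta*G$. Thus (9) gives
$$\delta\ge\mathbb P(W\le s)/8.$$
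If $n\le ms/4$, Markov's inequality makes the right side at least $1/16$, which is impossible. Also $\mathbb P(W=0)\ge e^{-4n/m}$, so $n\ge\frac m4\log\frac1{8\delta}$. Together these give $n\ge cm(s+\log(1/\delta))$. ∎

### A.5 Proof of Corollary 2.6

If $\mathsf{TV}(\widehat f*G,f^**G)<\eta(\epsilon)$ and $\widehat f\in\mathcal F$, then $\Delta(\widehat f,f^*)\le\epsilon$ by the definition of $\eta$. This proves sufficiency.

Conversely, suppose $\eta(\epsilon)=0$. For every $n$, there are $f,g\in\mathcal F$ with $\Delta(f,g)>\epsilon$ and $\mathsf{TV}(f*G,g*G)\le1/(10n)$. Their $n$-sample laws are within $1/10$. No learner has error at most $\epsilon/2$ with probability $2/3$ on both. ∎

### A.6 Proof of Theorem 2.7

**Upper bound.** Write $V=V_G(\alpha)$. Let $\mathcal H$ be the $L^2$ space of the ball $\|\omega\|_2\le\alpha$ with measure $(2\pi)^{-d}d\omega$. Define
$$\Phi(y)(\omega)=e^{-i\omega\cdot y}/\mathsf FG(\omega).$$
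Then $\|\Phi(y)\|_{\mathcal H}^2=V$ for every $y$, and $\mathbb E\Phi(Y_i)=\mathsf Ff^*$.

Let $\bar\Phi$ be the average of $\Phi$ over the received data, and let $E=\|\bar\Phi-\mathsf Ff^*\|_{\mathcal H}$. Without corruptions, $\mathbb EE^2\le V/n$. Replacing one point changes $E$ by at most $2\sqrt V/n$. Apply McDiarmid's inequality to the uncorrupted data and then account for the $s$ replacements. With probability at least $1-\delta$,
$$E\le\sqrt{V/n}\,\big(1+\sqrt{2\log(1/\delta)}\big)+2s\sqrt V/n.$$
Choose $\widehat f$ from a countable dense subset of $\mathcal F$ so that $\|\mathsf F\widehat f-\bar\Phi\|_{\mathcal H}$ is within $\sqrt{V/n}$ of its infimum. By (4),
$$\sqrt{1-\xi}\,\|\widehat f-f^*\|_2\le\|\mathsf F\widehat f-\mathsf Ff^*\|_{\mathcal H}\le2E+\sqrt{V/n}.$$
Both claims of part 1 follow.

**Lower bound: construction.** Choose $\alpha'<\alpha$ with $V_G(\alpha')\ge\frac23V$. Let $\phi$ be a probability density whose Fourier transform is supported in the ball of radius $\alpha-\alpha'$, for example a rescaled product of Fejér kernels. Let $u$ be uniform on $[0,L]^d$, and put $f_0=u*\phi$. Then:

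- $f_0\le L^{-d}$;
- $\|f_0-u\|_1\to0$ as $L\to\infty$;
- $\mathsf Ff_0$ vanishes at all nonzero points of the lattice $(2\pi/L)\mathbb Z^d$.

Let $\omega_1,\dots,\omega_J$ contain one point from each pair $\pm\omega$ of nonzero lattice points of norm at most $\alpha'$. By the last property, the functions $c_j(x)=\sqrt2\cos(\omega_j\cdot x)$ are orthonormal and have mean zero under $f_0$.

Take $\Omega\in\mathbb R^d$ with $\|\Omega\|_2>2\alpha$, let $b=\sqrt{2\xi/(1-\xi)}$, and put $\chi(x)=1+b\cos(\Omega\cdot x)$. Suppose $h\in L^1$ has spectrum in the ball of radius $\alpha$. Then $h\chi$ is a sum of three terms with disjoint spectra. Its part in that ball is $h$, and
$$\int h\chi=\int h,\qquad\|h\chi\|_2^2=\|h\|_2^2/(1-\xi).\tag{10}$$
For $\theta\in\{\pm1\}^J$, define
$$v_j=f_0c_j\chi,\qquad a_j=\frac1{8\sqrt n\,|\mathsf FG(\omega_j)|},\qquad f_\theta=f_0+\sum_j\theta_ja_jv_j.$$
We fix $L$ and $\Omega$ below, independently of $n$. For large $n$, each $f_\theta$ is then a density with $f_\theta\ge f_0/2$. By (10), this family satisfies (4) with equality.

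**Geometry.** Let $\Gamma=L^{-d}/(1-\xi)$. From (10) and $f_0^2\le L^{-d}f_0$, we get $\|\sum_jx_jv_j\|_2^2\le\Gamma\sum_jx_j^2$. By duality,
$$\sum_j\langle h,v_j\rangle^2\le\Gamma\|h\|_2^2\qquad(h\in L^2).\tag{11}$$
Also $\int u^2c_j^2=L^{-d}$ and $|\int(f_0^2-u^2)c_j^2|\le4L^{-d}\|f_0-u\|_1$. So $\|v_j\|_2^2\ge\Gamma/2$ for all $j$ when $L$ is large.

**Information.** Let $g_0=f_0*G$, $\|h\|_*^2=\int|h|^2/g_0$ and $e_\omega(x)=e^{i\omega\cdot x}$. Then
$$(f_0e_\omega)*G=e_\omega\cdot\big(\mathsf FG(\omega)\,g_0+E_\omega\big),\qquad E_\omega(y)=\int\big(f_0(y-z)-g_0(y)\big)e^{-i\omega\cdot z}\,G(dz).$$
We have $|E_\omega|\le2g_0$, and, uniformly in $\omega$,
$$\|E_\omega\|_1\le\gamma_L:=\iint\|u(\cdot-z)-u(\cdot-z')\|_1\,G(dz)\,G(dz').$$
Hence $\|(f_0e_\omega)*G\|_*\le|\mathsf FG(\omega)|+\sqrt{2\gamma_L}$. Expanding $c_j\chi$ in exponentials gives
$$\|v_j*G\|_*\le\sqrt2\Big(|\mathsf FG(\omega_j)|+b\sup_{\|\omega\|_2\ge\|\Omega\|_2-\alpha}|\mathsf FG(\omega)|+(1+b)\sqrt{2\gamma_L}\Big).$$
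Here $\gamma_L\to0$ as $L\to\infty$. The supremum tends to $0$ as $\|\Omega\|_2\to\infty$, by the Riemann–Lebesgue lemma. Since $|\mathsf FG(\omega_j)|\ge B_G(\alpha)>0$, large $L$ and $\Omega$ give $\|v_j*G\|_*\le2|\mathsf FG(\omega_j)|$ for all $j$.

If $\theta$ and $\theta'$ differ only in bit $j$, it follows that
$$\mathsf{KL}(f_\theta*G\,\|\,f_{\theta'}*G)\le2\|2a_j\,v_j*G\|_*^2\le\frac1{2n}.$$
Their $n$-sample laws are therefore within $1/2$ in TV.

**Risk.** Flipping bit $j$ changes $\langle f_\theta,v_j\rangle$ by $2a_j\|v_j\|_2^2$. For uniform $\theta$, the two-point bound for squared loss gives
$$\mathbb E\langle\widehat f-f_\theta,v_j\rangle^2\ge\tfrac12a_j^2\|v_j\|_2^4\ge a_j^2\Gamma^2/8.$$
Summing over $j$ and using (11),
$$\mathbb E\|\widehat f-f_\theta\|_2^2\ge\frac1{512(1-\xi)n}\;L^{-d}\sum_j|\mathsf FG(\omega_j)|^{-2}.$$
As $L\to\infty$, the Riemann sum $L^{-d}\sum_j|\mathsf FG(\omega_j)|^{-2}$ tends to $V_G(\alpha')/2\ge V/3$. It is thus at least $V/4$ for large $L$. ∎

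## B Proofs of Section 3: Adversarial Perturbations

**Proof of Theorem 3.1.** The upper bound is Theorem 2.4(1) with $\kappa=0$.

For the lower bound, follow Appendix A.4 with one change. In the first family, take $f_\theta=g_\theta$, and let $q\ge2$ be the largest power of two not exceeding $m/(6\tau)$. A sample falls in $E_{\mathbf a}$ with probability $1/q\ge6\tau/m$, so the same compression scheme works. Now $D\ge c(t+\tau\log2m)$. The density of $G$ was used only to compare $f_\theta*G$ with $g_\theta*G$, and these are now equal. The rest of the proof is unchanged. ∎

## C Proofs of Section 4: Theoretical Example

Rescale so that $T=1$, and put $K=2k$. In this appendix, constants depend only on $K$ and $\sigma$. We use two classical results.

**Turán's inequality** (see [17]). Let $E(x)=\sum_{l=1}^\ell a_le^{ib_lx}$ with real $b_l$. For intervals $I'\subseteq I$ and a universal constant $C_0$,
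$$\sup_I|E|\le(C_0|I|/|I'|)^{\ell-1}\sup_{I'}|E|.$$

**Kergin interpolation** [13, 16]. Let $F$ be a smooth map between finite-dimensional real vector spaces, and let $x_1,\dots,x_K$ be points of its domain. Then the polynomial
$$
P(x)=\sum_{r=0}^{K-1}\int_{\Sigma_r}D^rF\Big(\sum_{l=1}^{r+1}\lambda_lx_l\Big)[x-x_1,\dots,x-x_r]\,d\lambda\tag{12}
$$
agrees with $F$ at every $x_i$. Here $\Sigma_r$ is the simplex of probability vectors of length $r+1$, with the uniform measure of total mass $1/r!$.

For a set $S$ of coordinates, let $u_S$ denote the marginal of $u$ on $S$. The first lemma is a version of the known principle that low-order marginals control mixtures of product distributions; see Chen and Moitra [6]. We prove the form we need.

**Lemma C.1.** Let $u=\sum_{i=1}^Kc_i\bigotimes_{j=1}^dp_{ij}$, where the $c_i$ are real and the $p_{ij}$ are densities on $\mathbb R$. Then
$$\|u\|_1\le(2d+1)^{K-1}\max_{|S|\le K-1}\|u_S\|_1.$$

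*Proof.* Apply (12) to $F(p_1,\dots,p_d)=\bigotimes_jp_j$ on the space $\prod_j\operatorname{span}\{p_{1j},\dots,p_{Kj}\}$, with nodes $x_i=(p_{ij})_j$. Then $u=\sum_ic_iP(x_i)$.

Since $F$ is multilinear, $D^rF$ is a sum over ordered tuples $(j_1,\dots,j_r)$ of distinct coordinates. For a fixed tuple and a fixed $\lambda$, the contribution to $u$ is
$$\sum_ic_i\bigotimes_{l=1}^r\big(p_{i,j_l}-p_{l,j_l}\big),$$
tensored in the other coordinates with probability densities that do not depend on $i$. This expands into $2^r$ terms. Each has norm $\|u_S\|_1$ for some $S$ with $|S|\le r$. The total weight of all terms is $\sum_{r<K}\binom dr2^r\le(2d+1)^{K-1}$. ∎

Fix a smooth density supported in $[-1,1]$. In any dimension, let $\varphi_w$ be the product of copies of this density rescaled to $[-w,w]$. The last step of the next proof compares atomic measures through their moments, in the manner of Wu and Yang [20].

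**Lemma C.2.** Let $u=f-g$ with $f,g\in\mathcal U_k$, and let $\eta=\|u*G\|_1$. If $1\le|S|\le K-1$ and $0<w\le1$, then
$$\|u_S*\varphi_w\|_1\le Cw^{-(K-2)}\eta.$$

*Proof.* Write $v=u_S=\sum_{i=1}^Kc_i\bigotimes_{j\in S}p_{ij}$, where each $p_{ij}$ is uniform on an interval of length at least $1$.

*Step 1: smooth test functions.* Let $\omega_0=1/(K(1+\sigma))$. If $\omega$ is supported on $S$ and $\|\omega\|_\infty\le\omega_0$, then
$$|\mathsf FG(\omega)|\ge1-\tfrac12\mathbb E(\omega\cdot Z)^2\ge\tfrac12.$$
Hence $|\mathsf Fv(\omega)|\le2\eta$ for these $\omega$.

As a function of $\omega_j$, the expression $\omega_j\mathsf Fv(\omega)$ is a sum of at most $2K$ imaginary exponentials. Applying Turán's inequality in one coordinate after another gives
$$|\mathsf Fv(\omega)|\le C\eta\prod_{j\in S}(1+|\omega_j|)^{2K}\qquad(\omega\in\mathbb R^S).$$
Call a function $\phi$ on $\mathbb R$ *tame* if $\int|\mathsf F\phi(\omega)|(1+|\omega|)^{2K}d\omega\le C$. By Parseval's identity,
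$$\Big|\int v\cdot\bigotimes_{j\in S}\phi_j\Big|\le C\eta\qquad\text{for tame }\phi_j.\tag{13}$$

*Step 2: clusters of endpoints.* Fix a coordinate $j$. Sort its at most $2K$ interval endpoints, and start a new cluster after each gap of length at least $1/(4K)$. Each cluster has diameter less than $1/2$. It therefore contains at most one endpoint of each interval.

Let $z_{j1}<z_{j2}<\cdots$ be the left ends of the clusters, and let $U_{jh}$ be uniform on $[z_{jh},z_{j,h+1}]$. Almost everywhere,
$$p_{ij}=\sum_h\lambda_{ijh}U_{jh}+\sum_h\mu_{ijh}\mathbf 1_{[z_{jh},\,z_{jh}+y_{ijh}]}.\tag{14}$$
The coefficients are as follows.

- $\lambda_{ijh}$ is $z_{j,h+1}-z_{jh}$ times the constant value of $p_{ij}$ on the gap after cluster $h$.
- If $p_{ij}$ has an endpoint in cluster $h$, that endpoint is $z_{jh}+y_{ijh}$, and $-\mu_{ijh}$ is the jump of $p_{ij}$ there. Otherwise $\mu_{ijh}=y_{ijh}=0$.

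We claim that $\lambda_{ijh}$, and $\mu_{ijh}y_{ijh}^q$ for $0\le q\le K-1$, each have the form $\int p_{ij}\phi$ for a tame $\phi$ that does not depend on $i$.

For $\lambda_{ijh}$, rescale a fixed smooth density so that it is supported in the gap, and multiply it by $z_{j,h+1}-z_{jh}$. The gap has length $\ell\ge1/(4K)$, and $z_{j,h+1}-z_{jh}\le(1+2K)\ell$. The result is a bump of bounded height whose width is bounded below, so it is tame.

For $\mu_{ijh}y_{ijh}^q$, take the derivative of $(x-z_{jh})^q\chi(x)$. Here $\chi$ is a smooth cutoff that equals $1$ on the convex hull of the cluster and vanishes beyond distance $1/(8K)$ from it. Its derivatives can be bounded in terms of $K$ and their order, so this function is tame. Integration by parts gives the required identity.

*Step 3: moments.* Substitute (14) in $v$ and expand. In each coordinate we choose an index $h_j$ and one of the two sums. This writes $v$ as a sum of at most $(4K)^{K-1}$ pieces. If $J\subseteq S$ is the set of coordinates that use the second sum, the piece is
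$$
\bigotimes_{j\in S\setminus J}U_{jh_j}\ \otimes\int\bigotimes_{j\in J}\mathbf 1_{[z_{jh_j},\,z_{jh_j}+y_j]}\ \nu(dy),
$$
where
$$
\nu=\sum_{i=1}^Kc_i\prod_{j\in S\setminus J}\lambda_{ijh_j}\prod_{j\in J}\mu_{ijh_j}\ \delta_{(y_{ijh_j})_{j\in J}}.
$$
The signed measure $\nu$ has at most $K$ atoms, all in $[0,1]^J$. By Step 2 and (13), all its moments of degree at most $K-1$ are bounded in absolute value by $C\eta$.

Convolve the piece with $\varphi_w$ and integrate against a function $\psi$ with $|\psi|\le1$. The result is $\int\Psi\,d\nu$, where
$$\Psi(y)=\int_{\prod_{j\in J}[z_{jh_j},\,z_{jh_j}+y_j]}\widetilde\psi.$$
Here $\widetilde\psi$ is obtained by mollifying $\psi$ and averaging over the coordinates outside $J$. Its derivatives of order $q\le K$ are at most $Cw^{-q}$. The first derivative of $\Psi$ removes one integration. So all derivatives of $\Psi$ of order at most $K-1$ are bounded by $Cw^{-(K-2)}$ on $[0,1]^J$.

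By (12), $\Psi$ agrees on the atoms of $\nu$ with a polynomial of degree at most $K-1$ whose coefficients are at most $Cw^{-(K-2)}$. Hence $|\int\Psi\,d\nu|\le Cw^{-(K-2)}\eta$. Take the supremum over $\psi$ and sum over the pieces. ∎

**Proof of Theorem 4.1, part 1.** Let $u=f-g\ne0$. A shift by at most $w$ in each coordinate moves each component by at most $2dw$ in $L^1$. Thus $\|u-u*\varphi_w\|_1\le4dw$.

Apply Lemma C.1 to $u*\varphi_w$. Its empty marginal is zero, and Lemma C.2 bounds the others. This gives
$$\|u\|_1\le4dw+Cd^{K-1}w^{-(K-2)}\|u*G\|_1.$$
Choosing $w=\|u\|_1/(8d)$ yields $\|u*G\|_1\ge c\,d^{-(2K-3)}\|u\|_1^{K-1}$, which is part 1.

**Part 2.** We recall the standard compression scheme for this family; compare [4, Section 4.1]. Fix $\eta\in(0,1/6)$.

For each component of weight $w_i\ge\eta/(2k)$, take the $2d$ slabs adjacent to its faces, each containing a fraction $\eta/(4kdw_i)$ of its box. With
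$$m=\lceil(4kd/\eta)\log(6kd)\rceil$$
samples, every slab is hit with probability at least $2/3$. Retain one point from each slab. The box with faces through these points is within $\eta/(2kw_i)$ of the component in TV.

Replace each lighter component by a fixed box. Every component then contributes error at most $\eta/(2k)$. Encode the weights to TV accuracy $\eta/2$, and which components are light, with $O(k\log(k/\eta))$ bits. Projecting onto $\mathcal U_k$ gives compression at accuracy $3\eta$ with $\tau=2kd$.

By Chebyshev's inequality, Claim 2.2(2) applies to the components with $a=\sigma\sqrt{d/\beta}$. Taking $\beta=1/(48m)$ and using Claim 2.2(3) gives
$$\kappa_{\mathcal U_k}(1/(12m))\le Cd\log(d/\eta).$$
Theorem 2.4 now achieves $\mathsf{TV}(\widehat f*G,f^**G)\le63\eta$ from $\widetilde O(d^2/\eta^2)\log(1/\delta)$ samples. By part 1, it suffices to take $\eta=c\,d^{-(4k-3)}\epsilon^{2k-1}$. Then $d^2/\eta^2=C(d^2/\epsilon)^{4k-2}$.

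**Part 3.** Let $0<w\le1$. Define $\mu_0$ and $\mu_1$ by placing mass $2^{-(2k-2)}\binom{2k-1}j$ at the point $jw$ of the first axis, for even and odd $j\in\{0,\dots,2k-1\}$ respectively. Each is a probability measure with $k$ atoms. Let $f_b\in\mathcal U_k$ be the convolution of $\mu_b$ with the uniform density on $[0,1]^d$.

On $(0,w)\times[0,1]^{d-1}$ we have $f_0=2^{-(2k-2)}$ and $f_1=0$. Hence
$$\mathsf{TV}(f_0,f_1)\ge cw,\qquad\|f_0-f_1\|_2^2\ge cw.$$

Let $\phi$ be the $\mathcal N(0,\sigma^2)$ density. Convolution with $\mu_0-\mu_1$ is a multiple of a finite difference of order $2k-1$, so
$$|((\mu_0-\mu_1)*\phi)(x)|\le Cw^{2k-1}\sup_{0\le h\le2k}|\phi^{(2k-1)}(x-h)|.$$
Also $\mu_0*\phi\ge2^{-(2k-2)}\phi$. Integrating gives $\chi^2(\mu_1*\phi\,\|\,\mu_0*\phi)\le Cw^{4k-2}$. By data processing,
$$\mathsf{KL}(f_1*G\,\|\,f_0*G)\le Cw^{4k-2}.$$
Distinguishing $f_0$ from $f_1$ with probability $2/3$ therefore needs $cw^{-(4k-2)}$ samples. Taking $w=C\epsilon$ completes the proof. ∎
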